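# Polyhedral Control Barrier Functions for Switched Affine Systems: Existence Is Undecidable, and Its Bounded Robust Version Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how hard it is to decide whether a continuous-time switched affine system has a polyhedral control barrier function (CBF), that is, one given by a maximum of affine functions. The controller selects the mode, the initial and unsafe sets are convex polytopes, and the number of affine pieces is not prescribed. We first consider a robust version. Here a procedure must answer yes if some polyhedral CBF has a given margin and a region inside a given ball, and no if there is no polyhedral CBF at all. With the dimension as part of the input, this problem is NEXP-complete. Next, we show that without a margin the problem is undecidable. This holds for one fixed system and one fixed unsafe set, with a single initial point as the only input. Hence the number of pieces needed has no computable bound. In both reductions all initial states are known to be safe, and the difficulty comes from the convexity of the certificate.

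## 1 Introduction

We study the synthesis of polyhedral CBFs for systems $\dot x=A_lx+b_l$ in which the controller chooses the mode $l$. Kamali, Berger and Sankaranarayanan [1] introduced these certificates, derived a safe switching law from them, and gave a tree search for finding them. Their search takes the number $k$ of pieces as an input, has an exponential running-time bound, and may stop without an answer. They therefore keep $k$ small and take the union of many certified regions.

This leaves two questions. Can any procedure tell whether a polyhedral CBF exists, so that a user knows when to stop increasing $k$? If only robust certificates are of interest, what is the true cost of the problem? We answer both in the setting of [1], with a polytope of initial states and a single convex polytope of unsafe states.

1. **With a margin, the problem is NEXP-complete** (Theorem 13). The input includes a margin and a bound on the certified region, and the dimension varies. Hardness holds for inverse-polynomial margins, even when the initial set is a finite union of boxes that each have a robust polyhedral CBF. It gives an unconditional exponential lower bound on running time.
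2. **Without a margin, the problem is undecidable** (Theorem 19). There are a fixed system and a fixed unsafe polytope for which no algorithm decides which initial points have a polyhedral CBF. The points used in the proof are safe under every switching signal, and one explicit min-max function certifies them all.

The first result rests on a link between convexity and hidden information. A convex region that contains two states also contains their average, and the controller must serve that average with a single input. Choices made at distant states thus constrain each other, like the answers of two provers who cannot communicate.

For the second result, we build a switched affine system that can stay on a paraboloid by simulating a given polynomial system. Any deviation from the simulation incurs a quadratic cost. The region above the paraboloid can be perturbed into a strict convex certificate exactly when a Diophantine equation has a solution.

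*Organization:* Section 2 states the decision problems. Section 3 relates polyhedral CBFs to convex invariant sets. Section 4 treats the robust problem, and Section 5 proves undecidability.

### 1.1 Related Work

*Control Barrier Functions:* We refer to [2] for a survey and to [3] for nonsmooth CBFs. Mestres and Cortés [4] prove converse theorems, and de Sa and Ames [5] give topological necessary conditions. Those works concern a given safe set. In our problems the invariant set is the unknown.

*Polyhedral Certificates:* The evidence of hardness cited in [1] is NP-hardness for polyhedral Lyapunov functions [6]. Villanueva and Houska [7] show that verifying control invariance of a given polytope is coNP-complete. Approximating strictly invariant convex sets by polytopes is classical [8], and Lemma 8 is a quantitative version adapted to [1]. Margins are known to make other synthesis problems decidable [9].

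*Undecidability:* Boundedness under arbitrary switching is undecidable in discrete time [10]. Shevchenko, Liu and Liu recently proved the continuous-time analogue [11]. They also showed that asymptotic stability of homogeneous polynomial vector fields is undecidable [12]. Complexity results for stabilization by switching appear in [13]. These results concern the behavior of a system, whereas safety is never in doubt in our instances.

The closest result in spirit is due to Monniaux [14]. He shows that the existence of a convex polyhedral invariant is undecidable for programs with a quadratic guard, by placing the reachable states on a parabola. We borrow the use of a strictly convex surface. Our systems have no guards or resets, so the dynamics itself must enforce the simulation.

*Other Techniques:* We detect integers with sine functions as Richardson does [15]. The oscillation argument in Lemma 16 is familiar from controllability with positive inputs [16]. The change of variables in Lemma 17 is of the type introduced by Goh [17]. The connection between hidden information and NEXP goes back to Peterson and Reif [18].

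### 1.2 Notation

We write $\mathbb N=\{1,2,\dots\}$, $[m]=\{1,\dots,m\}$, and $\operatorname{co}$ for the convex hull. The Euclidean norm is $|\cdot|$ and its closed unit ball is $\mathbb B$. We identify $\mathbb C$ with $\mathbb R^2$. A *normal* of a convex set $K$ at $x\in K$ is a unit vector $\nu$ with $\nu^\top(x'-x)\le0$ for all $x'\in K$. Polytopes are compact, convex, and given by linear inequalities.

## 2 Problem Statement

**Definition 1 (Switched Affine System).** A switched affine system $\Pi$ on $\mathbb R^n$ is a list of modes $f_l(x)=A_lx+b_l$, $l\in[m]$. Put $F(x)=\operatorname{co}\{f_l(x):l\in[m]\}$. A *trajectory* is a locally absolutely continuous solution of $\dot x\in F(x)$ on $[0,\infty)$. A set is *control invariant* if each of its points starts a trajectory that stays in the set.

We specify systems in the form $\dot x=f(x,u)$, $u\in\mathcal U$. Here $\mathcal U$ is a polytope and $f$ is *biaffine*, meaning affine in each of $x$ and $u$ when the other is fixed. The modes correspond to the vertices of $\mathcal U$, and $F(x)=f(x,\mathcal U)$. By Filippov's selection lemma, every trajectory is generated by a measurable input.

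**Definition 2 (Polyhedral CBF [1]).** Fix an initial set $X_0$, an unsafe set $X_u$ and a rate $\lambda>0$. Let $B(x)=\max_{i\in[k]}(c_i^\top x-d_i)$. Call a piece *active* at $x$ if it attains the maximum, and call $K_B=\{B\le0\}$ the *region* of $B$. The function $B$ is a polyhedral CBF if:

- **(C1)** $B<0$ on $X_0$.
- **(C2)** $B>0$ on $X_u$.
- **(C3)** For each $x\in K_B$ there is a mode $l$ such that $c_i^\top f_l(x)<-\lambda B(x)$ for all active pieces $i$.

**Definition 3 (Robust CBF).** A polyhedral CBF is *$(\epsilon,R)$-robust* if $X_0+\epsilon\mathbb B\subseteq K_B\subseteq R\mathbb B$, the distance from $K_B$ to $X_u$ is at least $\epsilon$, and (C3) holds with $\epsilon|c_i|$ added to its left side.

**Definition 4 (Existence Problems).** An *instance* consists of $\Pi$, nonempty polytopes $X_0$ and $X_u$, and $\lambda>0$, all rational.

- The *existence problem* asks whether there is a polyhedral CBF, with any number of pieces.
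- The *robust existence problem* has two more rational inputs, $\epsilon>0$ and $R\ge1$. The answer must be yes if an $(\epsilon,R)$-robust polyhedral CBF exists, and no if no polyhedral CBF exists. Otherwise either answer is allowed.

The second is a promise problem. It belongs to NEXP if some language in NEXP contains every yes-instance and no no-instance. It is NEXP-hard if every language in NEXP has a polynomial-time reduction that sends members to yes-instances and non-members to no-instances.

**Example 5.** On $\mathbb R^2$, take the two modes $\dot y=0$, $\dot r=1\mp y$. Each of the points $(y,r)=(\pm1,0)$ is an equilibrium of one mode. From their midpoint, $r$ grows without bound under every switching signal. So the convex hull of two control invariant sets need not be control invariant. Section 4 uses this effect to force two choices of a sign to agree.

## 3 Polyhedral Certificates and Convex Sets

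**Lemma 6.** The region of a polyhedral CBF is closed, convex and control invariant. It contains $X_0$ in its interior and is disjoint from $X_u$.

*Proof.* Only invariance needs an argument. By (C3), $F(x)$ meets the tangent cone of $K_B$ at each $x\in K_B$. The map $F$ is continuous, has nonempty compact convex values, and grows at most linearly. For such a map, a closed set with this tangency property is control invariant by the viability theorem [19, Ch. 3]. ∎

We will use the following fact. Let $K$ be closed and convex, and suppose $t_jx_j\to\hat x$ with $x_j\in K$, $t_j>0$ and $t_j\to0$. Then

$$x+\theta\hat x\in K\qquad\text{for all }x\in K,\ \theta\ge0, \tag{1}$$

because this point is the limit of $(1-\theta t_j)x+\theta t_jx_j$.

**Definition 7 (Inward Set).** A nonempty compact convex set $K$ is *$\epsilon$-inward* if $\min_l\nu^\top f_l(x)\le-\epsilon$ for every $x\in K$ and every normal $\nu$ at $x$. Its interior may be empty.

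**Lemma 8.** Let $K\subseteq R\mathbb B$ be $\epsilon$-inward, with $R\ge1$. Let $L\ge1$ bound all $\|A_l\|$, and all $|f_l|$ on $K$. Take $0<r\le\min\{1,\epsilon/(8L)\}$ and put $\Delta=r^3/(20R)$. There is a polyhedral function $B$ with at most $(2n/\Delta+1)^n+1$ pieces such that:

1. $B<0$ on $K+\frac r2\mathbb B$, and $K_B\subseteq K+2r\mathbb B$.
2. For every $\lambda>0$, (C3) holds with $\frac\epsilon2|c_i|$ added to its left side.
3. One piece is the constant $-r/2$. All other coefficients are multiples of $\Delta/n$, of size at most $R+2$.

*Proof.* Let $\mathcal N=\mathbb B\cap(\Delta/n)\mathbb Z^n$. Rounding toward zero shows that each unit vector lies within $\Delta$ of $\mathcal N$. Write $h_K(c)=\max_{x\in K}c^\top x$. For each $c\in\mathcal N$, choose a multiple $d_c$ of $\Delta$ with $0\le d_c-h_K(c)-r\le\Delta$. Define

$$B(x)=\max\Big\{-\tfrac r2,\ \max_{c\in\mathcal N}(c^\top x-d_c)\Big\}.$$

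Part 3 and the count of pieces are immediate.

Let $\delta=\operatorname{dist}(x,K)$. Each piece $c^\top x-d_c$ is at most $\delta-r$. Hence $B<0$ when $\delta\le r/2$, and such a piece can be active only when $\delta\ge r/2$.

For $x\notin K$, let $\bar x$ be its projection on $K$, and let $\nu=(x-\bar x)/\delta$. Taking $c\in\mathcal N$ within $\Delta$ of $\nu$ gives

$$B(x)\ge\delta-r-\Delta(\delta+2R+1).$$

If $B(x)\le0$, this yields first $\delta\le2r$, which proves part 1, and then $B(x)\ge\delta-r-r^3/4$.

Suppose now that $B(x)\le0$ and the piece $c$ is active. Then

$$\delta\,c^\top\nu\ \ge\ c^\top x-h_K(c)\ \ge\ B(x)+r\ \ge\ \delta-r^3/4 .$$

Since $\delta\ge r/2$, we get $|c-\nu|^2\le2-2c^\top\nu\le r^2$. Choose a mode with $\nu^\top f_l(\bar x)\le-\epsilon$. This choice does not depend on $c$, and

$$c^\top f_l(x)\le-\epsilon+rL+2rL<-\epsilon/2 .$$

Thus every active piece $c$ satisfies the required inequality. When the constant piece is active, its inequality reads $0<\lambda r/2$. ∎

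## 4 Complexity of the Robust Problem

### 4.1 Upper Bound

**Proposition 9.** The robust existence problem belongs to NEXP. Every yes-instance has a polyhedral CBF with at most exponentially many pieces.

*Proof.* Let $B$ be $(\epsilon,R)$-robust. A normal of $K_B$ at $x$ has the form $\nu=\sum\alpha_ic_i$, with $\alpha_i\ge0$ and the sum over active pieces. The mode supplied by (C3) gives $\nu^\top f_l(x)\le-\epsilon\sum\alpha_i|c_i|\le-\epsilon$. So $K_B$ is $\epsilon$-inward.

Apply Lemma 8 with rational $L$ and $r$ of polynomial bit size. Since $2r<\epsilon$, the result is again a CBF. It has at most exponentially many pieces, each of polynomial bit size.

A nondeterministic machine guesses such a function and checks (C1)–(C3). These conditions form a universal sentence in $n$ real variables with exponentially many linear inequalities. A sentence of this kind with $N$ inequalities can be decided in time $N^{O(n)}$ times a polynomial in its length [20]. The total time is exponential, and the machine accepts only if a CBF exists. ∎

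### 4.2 Encoding a Coloring Problem

We reduce from *succinct 3-colorability*, which is NEXP-complete [21]. Its input is a Boolean circuit that computes the adjacency relation of a loopless graph whose vertices are the bit strings of a given length. We write bits as $\pm1$, with $+1$ for true.

Let $q\in\{\pm1\}^d$ list an ordered pair of vertices. Let $y\in\{\pm1\}^{d'}$ consist of two color bits for each of them, followed by the gate values of a checking circuit. This circuit tests that both colors are among three valid codes, that they agree if the vertices are equal, and that they differ if the vertices are adjacent. The usual gate-by-gate encoding gives a CNF formula $\Phi(q,y)$ with at most three literals per clause.

For a color bit $y_j$, let $D_j\subseteq[d]$ be the positions of the corresponding vertex. For the other bits, let $D_j=[d]$. A *strategy* is a map $Y:\{\pm1\}^d\to\{\pm1\}^{d'}$ such that $\Phi(q,Y(q))$ always holds and each $Y_j$ depends only on the coordinates in $D_j$. By construction:

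- **(P1)** For each $q$ there is some $y$ with $\Phi(q,y)$.
- **(P2)** A strategy exists if and only if the graph is 3-colorable.

**Tests:** Now let $q$ and $y$ be real, so that a literal $\ell$ is a number $\pm q_i$ or $\pm y_j$. With further variables $\tau\in\mathbb R$, $p\in\mathbb R^d$ and $s\in\mathbb R^{d'}$, consider the inequalities

$$\begin{aligned}
&\pm q_i\le p_i,\qquad \pm s_j\le1 &&\text{for all }i,j,\\
&1-s_jy_j\le\textstyle\sum_{i\in D_j}(1-p_i)+\tau&&\text{for all }j,\\
&2-\textstyle\sum_{\ell\in\mathcal C}(1+\ell)\le\sum_{i\in[d]}(1-p_i)+3\tau&&\text{for all clauses }\mathcal C .
\end{aligned}\tag{2}$$

Write them as $g_k(q,y,\tau;p,s)\le0$, $k\in[M]$. Each $g_k$ is biaffine.

**System:** The state is $x=(q,y,\tau,r)$ with $r\in\mathbb C^M$, so $n=d+d'+1+2M$. For a parameter $\zeta\in(0,1)$, the dynamics is

$$\begin{aligned}
\dot q&=b_q,&\dot y&=\zeta^{-2}\tau v+b_y,\\
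\dot\tau&=-\zeta^{-2}\tau+b_\tau,\qquad&\dot r_k&=(1+\mathrm ik\zeta)r_k+g_k+\sigma_k+b_k .
\end{aligned}\tag{3}$$

The inputs $v,p,s,\sigma$ and $b=(b_q,b_y,b_\tau,b_1,\dots,b_M)\in\mathbb R^n$ satisfy

$$|v|_1,|p|_1,|s|_1\le n,\qquad\sigma\ge0,\quad|\sigma|_1\le10n^2,\qquad|b|_1\le\zeta .$$

This product of five polytopes has $O(n^5)$ vertices, so the modes can be listed in polynomial time. The two sets are

$$X_0=[-1,1]^d\times\{(0,1,0)\},\qquad X_u=\Big\{x\in[-4,4]^n:\ \operatorname{Re}\sum_kr_k\ge1\Big\}.$$

Informally, $q$ is a question. The controller must write an answer $y$ before $\tau$ dies out. It must then pass the tests to hold the unstable registers $r_k$.

### 4.3 From Strategies to Certificates

Call a polytope $P\subseteq[-1,1]^{d+d'}$ *feasible* if each $(q,y)\in P$ satisfies (2) with $\tau=0$, $p_i=|q_i|$ and some $s$.

**Lemma 10.** The following polytopes are feasible:

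1. the convex hull of the graph of a strategy $Y$;
2. the box $\{(q,y^*):0\le q_iq_i^*\le1\text{ for all }i\}$, for any Boolean $(q^*,y^*)$ satisfying $\Phi$.

*Proof.* (1) Write $(q,y)$ as the mean of $(\mathbf q,Y(\mathbf q))$ for a random Boolean vector $\mathbf q$. Let $q^*$ be a sign vector of $q$, and take $s=Y(q^*)$. Then $\Pr[\mathbf q_i\ne q_i^*]=(1-|q_i|)/2$. Since $Y_j$ depends only on $D_j$, the union bound gives

$$1-s_jy_j=2\Pr[Y_j(\mathbf q)\ne s_j]\le\sum_{i\in D_j}(1-|q_i|).$$

The left side of each clause inequality is affine and is nonpositive on the graph of $Y$. So it is nonpositive at $(q,y)$.

(2) Take $s=y^*$. Each clause has a literal that is true at $(q^*,y^*)$. At $(q,y^*)$, this literal equals $1$ or some $|q_i|$, and all other literals are at least $-1$. The inequalities follow. ∎

**Lemma 11.** Let $P$ be feasible. The initial set $\{(q,0,1,0):(q,y)\in P\text{ for some }y\}$ has an $(\epsilon,2n+2)$-robust polyhedral CBF. Here $\epsilon$ does not depend on $P$, and $1/\epsilon$ is polynomial in $n$ and $1/\zeta$.

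*Proof.* Consider the polytope

$$K=\{(q,y,\tau,0):\ |y-y'|_\infty\le\tau\le1\text{ for some }(q,y')\in P\}.$$

It contains the initial set and lies in $[-2,2]^n$.

At a point $x\in K$, write $y'-y=\tau v$ with $|v|_\infty\le1$, and take the $p$ and $s$ that serve $(q,y')$. The terms $\tau$ and $3\tau$ in (2) absorb the change from $y'$ to $y$. Thus $-(d+10)\le g_k\le0$, and $\sigma_k=-g_k$ is admissible.

With $b=0$, the velocity is $\zeta^{-2}((q,y',0,0)-x)$, which is directed toward a point of $K$. Its product with any normal $\nu$ is therefore nonpositive. A suitable $b$ lowers this product by $\zeta|\nu|_\infty\ge\zeta/n$. So $K$ is $(\zeta/n)$-inward.

The distance from $K$ to $X_u$ is at least $1/\sqrt n$. Apply Lemma 8 with $R=2n$, with an integer $L$ polynomial in $n$ and $1/\zeta$, and with radius $\zeta/(8nL)$. The claim holds with $\epsilon=\zeta/(16nL)$. ∎

### 4.4 From Certificates to Strategies

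We write $O^*(\beta)$ for a quantity of size at most $Cn^C\beta$, where $C$ is an absolute constant.

**Lemma 12.** There is an absolute integer $C_*$ such that, for $\zeta=n^{-C_*}$, the existence of a polyhedral CBF for $(X_0,X_u)$ implies the existence of a strategy.

*Proof.* Let $K$ be the region of the CBF. Along every trajectory of (3),

$$\begin{gathered}
|\tau(t)|\le|\tau(0)|e^{-t/\zeta^2}+\zeta^3,\qquad|q(t)-q(0)|\le\zeta t,\\
|y(t)-y(0)|\le n|\tau(0)|+(n+1)\zeta t .
\end{gathered}\tag{4}$$

So the forcing terms $G_k=g_k+\sigma_k+b_k$ grow at most linearly in time.

**Step 1: Balanced registers.** We claim that every trajectory in $K$ satisfies

$$\rho_k:=r_k(0)+\int_0^\infty e^{-(1+\mathrm ik\zeta)t}G_k(t)\,dt=0\qquad\text{for all }k. \tag{5}$$

Variation of constants gives $r_k(t)=e^{(1+\mathrm ik\zeta)t}\rho_k+O(1+t)$. Suppose $\rho\ne0$, and let $\psi(t)=\operatorname{Re}\sum_k\rho_ke^{\mathrm ik\zeta t}$. This periodic function has mean zero, and its $k$-th Fourier coefficient is $\rho_k/2$. Hence

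$$|\rho_k|/2\le\operatorname{mean}|\psi|\le2\max\psi .$$

Let $t$ tend to infinity along a maximizer of $\psi$ plus multiples of the period. Then $x(t)/(e^t\max\psi)$ converges to a vector $\hat x=(0,0,0,\hat r)$ with $\operatorname{Re}\sum\hat r_k=1$ and $|\hat r_k|\le4$. By (1), $K$ contains $X_0+\hat x$. But this set lies in $X_u$, a contradiction.

**Step 2: Answers.** For each Boolean $q$, follow a trajectory in $K$ from $(q,0,1,0)$ for time $\zeta$. Call its endpoint $x[q]$, and call the $y$-component of this endpoint $y[q]$. By (3) and (4), the first component of $x[q]$ is within $\zeta^2$ of $q$. Moreover $y[q]=O^*(1)$, and the components $\tau$ and $r$ are $O^*(\zeta)$.

**Step 3: Mixtures pass the tests.** Let $(q,y,\tau,r)$ be any convex combination of these endpoints. It lies in $K$, so it starts a trajectory in $K$. By (4), the first three components of this trajectory equal $(q,y,0)+O^*(\zeta(1+t))$. Insert this in (5) and use $|e^{-\mathrm ik\zeta t}-1|\le n\zeta t$. We obtain

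$$\int_0^\infty e^{-t}\big[g_k(q,y,0;p(t),s(t))+\sigma_k(t)\big]\,dt=O^*(\zeta).$$

Let $(\bar p,\bar s)=\int_0^\infty e^{-t}(p(t),s(t))\,dt$. Since $g_k$ is affine in $(p,s)$ and $\sigma_k\ge0$, we have $g_k(q,y,0;\bar p,\bar s)\le O^*(\zeta)$. The first line of (2) now gives $\bar p_i\ge|q_i|-O^*(\zeta)$ and $|\bar s_j|\le1+O^*(\zeta)$. The other two lines become

$$1-|y_j|\le\sum_{i\in D_j}(1-|q_i|)+O^*(\zeta), \tag{6}$$

$$2-\sum_{\ell\in\mathcal C}(1+\ell)\le\sum_{i\in[d]}(1-|q_i|)+O^*(\zeta). \tag{7}$$

Choose $C_*$ so that each right side is below $1/2$ whenever $|q_i|\ge1-\zeta^2$ for all $i$ in its sum.

**Step 4: Decoding.** Applied to $x[q]$, inequality (6) gives $|y_j[q]|>1/2$. Define $Y_j(q)$ as the sign of $y_j[q]$. If $(q,Y(q))$ violated a clause, then $\sum_{\ell\in\mathcal C}(1+\ell)<3/2$ at $x[q]$, contrary to (7).

Finally, suppose that $q$ and $q'$ agree on $D_j$ but $Y_j(q)\ne Y_j(q')$. Some point of the segment from $x[q]$ to $x[q']$ has $y_j=0$. At that point $|q_i|\ge1-\zeta^2$ for all $i\in D_j$, which contradicts (6). So $Y$ is a strategy. ∎

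**Theorem 13.** The robust existence problem is NEXP-complete. For each fixed rational $\lambda>0$, it is NEXP-hard on instances with the following properties:

1. $X_0$ is a box, and $X_u$ is the intersection of a cube with a half-space.
2. All numerators and denominators, including those of $\epsilon$ and $R$, are polynomially bounded in $n$.
3. $X_0$ is a finite union of boxes, each of which has an $(\epsilon,R)$-robust polyhedral CBF.

*Proof.* Membership is Proposition 9. For hardness, take $\zeta$ from Lemma 12 and $(\epsilon,R)$ from Lemma 11. The reduction runs in polynomial time and has properties 1 and 2.

If the graph is 3-colorable, then (P2), Lemma 10(1) and Lemma 11 give a robust CBF. Otherwise (P2) and Lemma 12 exclude every polyhedral CBF. Property 3 follows from (P1), Lemma 10(2) and Lemma 11. ∎

**Corollary 14.** No algorithm solves the robust existence problem in time $2^{N^{o(1)}}$ on inputs of length $N$. Deciding whether a polyhedral CBF with $k$ pieces exists is NEXP-hard when $k$ is given in binary.

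*Proof.* The first claim follows from Theorem 13 and the time hierarchy theorem. For the second, let $k$ be the bound from Proposition 9, and repeat pieces if necessary. ∎

## 5 Undecidability of the Existence Problem

Fix a recursively enumerable set $S\subseteq\mathbb N$ that is complete under many-one reductions. Symbols that were local to Section 4 are reused here. In Sections 5.1–5.3, no constant depends on the integer $a$ whose membership in $S$ is being tested.

### 5.1 A Polynomial System That Recognizes $S$

**Lemma 15.** There are a polynomial map $g(y,w)$ with integer coefficients, affine in $w\in[-1,1]^{p+1}$, a convex body $Q\subseteq\mathbb R^d$, and a computable sequence of rational points $y^a\in Q$ such that the system $\dot y=g(y,w)$ has these properties:

- **(G1)** $\nu^\top g(y,w)<0$ for every $w$ and every normal $\nu$ of $Q$ at $y$. In particular, solutions that start in $Q$ stay there.
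- **(G2)** If $a\in S$, some constant input steers $y^a$ into $\{y_2^2<y_1^2\}$ at a time $T>0$.
- **(G3)** If $a\notin S$, every solution from $y^a$ satisfies $y_2\ge2y_1>0$ at all times.

*Proof.* By Matiyasevich's theorem [22], there is an integer polynomial $P$ such that $a\in S$ if and only if $P(a,\beta)=0$ for some $\beta\in\mathbb Z^p$. Let $D\ge1$ bound its degree. For $\theta=(\theta_0,\dots,\theta_p)$, define the polynomial

$$\tilde P(a,\theta)=\theta_0^DP(a,\theta_1/\theta_0,\dots,\theta_p/\theta_0).$$

Choose an integer polynomial $W(a,\theta)$ that bounds $|\nabla_\theta\tilde P(a,\theta')|$ whenever $|\theta'-\theta|_\infty\le2$. Put

$$G(a,\theta)=\tilde P^2+W^2\sum_{j=0}^p\sin^2\theta_j+2(\theta_0-3)^2 .$$

If $P(a,\beta)=0$, then $G=2(\pi-3)^2<1$ at $\theta=\pi(1,\beta)$.

If $a\notin S$, then $G\ge2$ everywhere. This is clear when $|\theta_0-3|\ge1$. Otherwise a nearest point of $\pi\mathbb Z^{p+1}$ has the form $\pi(1,\beta)$, and $|\tilde P|\ge\pi$ there. Its distance from $\theta$ is at most $\frac\pi2(\sum\sin^2\theta_j)^{1/2}$. Hence

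$$\pi\le|\tilde P(a,\theta)|+\tfrac\pi2W\Big(\sum\sin^2\theta_j\Big)^{1/2}\le\big((1+\pi^2/4)\,G\big)^{1/2},$$

which gives $G>2$.

Now introduce real variables $\rho,\alpha,\eta_j$ and complex variables $\omega_j$, for $0\le j\le p$, with

$$\dot\rho=-\rho,\quad\dot\alpha=-\alpha,\quad\dot\eta_j=-\eta_j+\rho w_j,\quad\dot\omega_j=(\mathrm iw_j+1-|\omega_j|^2)\omega_j .$$

Start from $\rho=1/a$, $\alpha=1$, $\eta_j=0$, $\omega_j=1$. With $\theta(t)=\int_0^tw$, the solution satisfies $\alpha=a\rho$, $\eta_j=\rho\theta_j$ and $\omega_j=e^{\mathrm i\theta_j}$. So for a large integer $D'$, the quantities $P_1=\rho^{D'}$ and $P_2=\rho^{D'}G$ are integer polynomials in these variables.

Adjoin two variables with $\dot y_i=\dot P_i+P_i-y_i$, where $\dot P_i$ is expanded by the chain rule, and start them at the initial values of $P_i$. Then $y_1>0$ and $y_2=Gy_1$ along every solution. This gives (G3). It also gives (G2), with $w=\pi(1,\beta)/T$ for large $T$.

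Let $y$ list all the variables, with $y_1,y_2$ first. Define $Q$ by $|\rho|,|\alpha|,|\omega_j|\le2$, $|\eta_j|\le3$ and $|y_1|,|y_2|\le C$. For large $C$, each of these moduli strictly decreases on $Q$ when it is at its bound. This is (G1). ∎

### 5.2 The Switched Affine System

Choose an integer $\mu$ such that $\mu-2$ is a Lipschitz constant for every $g(\cdot,w)$ on $Q+\mathbb B$.

**Guessing the Monomials:** List as $M_1,\dots,M_N$ the monomials $y^\alpha$ and $w_ky^\alpha$ with $1\le|\alpha|\le\deg g$. Order them by degree in $y$, starting with $M_j=y_j$ for $j\le d$. Repeat the last one if needed, so that $N-d$ is even.

Each $M_j$ is a coordinate $y_i$ times a factor, which is $1$, some $w_k$, or an earlier $M_{j'}$. Introduce an input $u\in\mathbb R^N$, meant as a guess of these monomials. Let $H=H(u,w)$ be the $N\times d$ matrix whose $j$-th row has that factor in column $i$, with $M_{j'}$ replaced by $u_{j'}$, and zeros elsewhere. Then $H$ is affine in $(u,w)$, and its first $d$ rows form the identity matrix. Define the residual

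$$E=H(u,w)y-u .$$

The residual vanishes at $u=M(y,w)$. Its linear part in $u$ is triangular with diagonal $-1$, and depends only on $y$. Therefore $u=M(y,w)+\Theta_0(y)E$ for a polynomial matrix $\Theta_0$.

Choose an affine map $v$ with integer coefficients such that $v(M(y,w),w)=g(y,w)-\mu y$. Then, for a polynomial matrix $\Theta$,

$$\mu y+v(u,w)=g(y,w)+\Theta(y)E. \tag{8}$$

**Dynamics:** Let $0<\kappa\le\gamma\le1$ be rationals, fixed below. Define three matrices:

- $\Gamma$ is diagonal, with $\Gamma_{jj}=3j\mu$ for $j\le d$ and $\Gamma_{jj}=\gamma$ for $d<j\le N$.
- $\Omega$ is skew-symmetric. It vanishes on the first $d$ coordinates of $\mathbb R^N$, and rotates the remaining pairs of coordinates at speeds $1,2,\dots$
- $J=\operatorname{diag}(-1,1,0,\dots,0)$, so that $y^\top Jy=y_2^2-y_1^2$.

The state is $x=(y,z,s)\in\mathbb R^d\times\mathbb R^N\times\mathbb R$, and

$$\begin{aligned}
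\dot y&=\mu y+v(u,w)-H^\top\Gamma z+\kappa\sigma Jy,\\
\dot z&=5\mu z+\Omega z+\Gamma(Hy-u),\\
\dot s&=2\mu s+2y^\top v(u,w)-2z^\top\Gamma u-\sigma'.
\end{aligned}\tag{9}$$

The input $(w,u,\sigma,\sigma')$ ranges over the box $[-1,1]^{p+1}\times[-U,U]^N\times[0,1]\times[0,\Sigma]$. The right side is biaffine, so (9) is a switched affine system.

The integer $U$ is chosen so that every residual with $|E|\le1$ can be realized, for all $y\in Q$ and all $w$. Fix an integer $\bar s\ge\max_Q|y|^2+4$, and put $\mathcal K=Q\times\mathbb B\times[-1,\bar s]$. The integer $\Sigma$ is chosen so that $\sigma'=\Sigma$ forces $\dot s<0$ on $\mathcal K$, for all values of the other inputs and all $\gamma\le1$.

**The Paraboloid:** Define

$$h=|y|^2+|z|^2-s,\qquad x^a=(y^a,0,|y^a|^2).$$

Thus $h(x^a)=0$. When $h$ is differentiated along (9), all terms involving $u$ or $w$ cancel, leaving

$$\dot h=2\mu h+8\mu|z|^2+2\kappa\sigma\,y^\top Jy+\sigma'. \tag{10}$$

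A wrong guess moves $z$, which raises $h$. The input $\sigma$ can lower $h$, but only where $y_2^2<y_1^2$.

### 5.3 Escaping Trajectories

Write $\xi=(y,z)$, and let $\mathbf 1$ be the all-ones vector.

**Lemma 16.** There are positive rationals $\gamma\le1$, $R_1$, $C_1$ and $\vartheta$ such that, for all $\kappa\le\gamma$, each trajectory of (9) is of one of two types:

- **(a)** $|\xi(t)|\le R_1$ for all $t$.
- **(b)** $|\xi(t)|$ grows exponentially, $|s|\le C_1|\xi|$ for all large $t$, and $\mathbf 1^\top\xi\ge\vartheta|\xi|$ at arbitrarily large times.

*Proof.* The first two lines of (9) have the form $\dot\xi=(A+A'(t))\xi+b(t)$. Here $|b|\le C$ and $\|A'\|\le C\gamma$, with $C$ independent of $\gamma$ and $\kappa$. The constant matrix $A$ splits into $2\times2$ blocks. On $(y_j,z_j)$ the block is

$$\mu\begin{pmatrix}1&-3j\\3j&5\end{pmatrix},\qquad\text{with eigenvalues }\ 3\mu\pm\mathrm i\mu\sqrt{9j^2-4}.$$

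The other blocks have eigenvalues $5\mu\pm\mathrm ik$, $k=1,2,\dots$ So all eigenvalues are simple and nonreal, with real part at least $3\mu$.

Hence there is an inner-product norm $|\cdot|_*$ that grows at rate at least $3\mu$ under $A$. For small $\gamma$, every trajectory satisfies $\frac d{dt}|\xi|_*\ge\frac52\mu|\xi|_*$ whenever $|\xi|_*$ exceeds a fixed level. If that level is never exceeded, we have type (a).

Otherwise this inequality holds from some time $t_0$ on. For $t_0\le t'\le t$ we then have $|\xi(t')|_*\le e^{-5\mu(t-t')/2}|\xi(t)|_*$. Also $|\dot s-2\mu s|\le C'|\xi|_*$ for a constant $C'$. Variation of constants gives $\limsup|s|/|\xi|_*\le2C'/\mu$, which provides $C_1$.

It remains to prove the oscillation. A nonzero real vector cannot annihilate an eigenvector of a real $2\times2$ matrix with nonreal eigenvalues. So for $\xi\ne0$,

$$\mathbf 1^\top e^{tA}\xi=e^{3\mu t}\psi_1(t)+e^{5\mu t}\psi_2(t),$$

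where each $\psi_i$ is a sum of sinusoids with distinct positive frequencies, and not both are zero. A nonzero sum of this kind is bounded, has mean zero and has positive mean square. Its upper limit is therefore positive, and so $\mathbf 1^\top e^{tA}\xi>0$ for some $t\ge0$.

By compactness of the unit sphere, there are $T_0$ and $\vartheta>0$ such that each $\xi\neq0$ has a time $t\in[0,T_0]$ with $\mathbf 1^\top e^{tA}\xi\ge2\vartheta|e^{tA}\xi|$. By Grönwall's inequality, on any interval $[t_1,t_1+T_0]$ the trajectory differs from $e^{(t-t_1)A}\xi(t_1)$ by $O(\gamma|\xi(t_1)|+1)$. For small $\gamma$ and all large $t_1$, this interval thus contains a time with $\mathbf 1^\top\xi\ge\vartheta|\xi|$. ∎

We fix $\gamma$ as in Lemma 16. The next lemma shows that wrong guesses cannot pay for themselves.

**Lemma 17.** For all sufficiently small $\kappa$, the following holds. If $a\notin S$ and $h_0>0$, then every trajectory of type (a) from $x^a-(0,0,h_0)$ satisfies $h(t)\ge h_0e^{2\mu t}$.

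*Proof.* Let $w(t)$ be the $w$-component of the input. Let $\bar y$ solve $\dot{\bar y}=g(\bar y,w(t))$ from $y^a$. Define

$$\eta=y-\Theta(y)\Gamma^{-1}z-\bar y,\qquad V=\min\{|\eta|^2,1\}.$$

Then $V(0)=0$. The vectors $y$, $\dot y$, $z$ and $\bar y$ are uniformly bounded. So the constants below do not depend on $a$, on $\kappa$, or on the trajectory.

By (8) and (9), the two terms $\Theta(y)E$ in $\dot\eta$ cancel. Since $y=\bar y+\eta+O(|z|)$, we obtain

$$\dot\eta=g(\bar y+\eta,w)-g(\bar y,w)+\kappa\sigma Jy+O(|z|).$$

Where $|\eta|<1$, the difference of the first two terms has norm at most $(\mu-2)|\eta|$. Where $|\eta|\ge1$, we have $\dot V=0$ almost everywhere. Applying Young's inequality twice and using $\kappa\sigma\le1$ gives

$$\dot V\le(2\mu-2)V+C|z|^2+\kappa\sigma|Jy|^2. \tag{11}$$

By (G3), $|y_1|\le\frac12|y_2|+\frac32|y-\bar y|$. Squaring gives $y_1^2\le\frac12y_2^2+\frac92|y-\bar y|^2$, and hence

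$$y^\top Jy\ge\tfrac13|Jy|^2-6|y-\bar y|^2 .$$

Boundedness also gives $|y-\bar y|^2=O(V+|z|^2)$. So (10) implies

$$\dot h\ge2\mu h+8\mu|z|^2+\tfrac23\kappa\sigma|Jy|^2-C\kappa(V+|z|^2). \tag{12}$$

Use one constant $C\ge2$ in (11) and (12), and take $\kappa\le C^{-2}$. Subtracting $1/C$ times (11) from (12) yields $\frac d{dt}(h-V/C)\ge2\mu(h-V/C)$. Thus $h\ge h-V/C\ge h_0e^{2\mu t}$. ∎

### 5.4 Constructing the Certificate

**Lemma 18.** For all sufficiently small $\kappa$, the following holds. For each $a\in S$ there are $\epsilon>0$ and an $\epsilon$-inward set $K$ with $x^a\in K\subseteq\mathcal K$.

*Proof.* By (G1) and compactness, $\nu^\top g\le-3\epsilon_0$ for some $\epsilon_0>0$, for all inputs and all normals of $Q$. Require $\kappa\max_Q|y|\le\epsilon_0$. This condition does not depend on $a$.

Fix the constant input $w$ and the time $T$ from (G2). Let $\Phi_t$ be the flow of $g(\cdot,w)$, which is defined near $Q$ for $t\in[0,T]$. Choose a smooth function $\chi\ge0$ that is positive at $\Phi_T(y^a)$ and has compact support $Z\subseteq\{y^\top Jy<0\}$. Put

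$$\phi(y)=1-\int_0^Te^{-2\mu t}\chi(\Phi_t(y))\,dt .$$

Scale $\chi$ so that $\phi(y^a)<0$. Integration by parts gives

$$\nabla\phi^\top g-2\mu\phi=-2\mu+\chi-e^{-2\mu T}\chi\circ\Phi_T\le-2\mu\qquad\text{on }Q\setminus Z. \tag{13}$$

For small numbers $\zeta\le1$ and $\delta$, chosen in this order, define

$$\Psi=h+|z|+\delta\phi(y),\qquad K=\{y\in Q,\ |z|\le\zeta,\ s\le\bar s,\ \Psi\le0\}.$$

For small $\delta$, the function $|y|^2+\delta\phi$ is convex on $Q$, and $\delta|\phi|\le1$ there. So $K$ is compact and convex, and $x^a\in K\subseteq\mathcal K$.

At a point $x\in K$, choose the remaining inputs as follows:

- Take $\sigma=1$ if $y\in Z$, and $\sigma=0$ otherwise.
- Take $\sigma'=\Sigma$ if $s=\bar s$, and $\sigma'=0$ otherwise.
- Take $u$ so that $E=0$ if $z=0$, and $\Gamma E=-14\mu\zeta\,z/|z|$ otherwise. This is admissible for small $\zeta$.

We check that the resulting velocity strictly improves every tight constraint.

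By (8), $\dot y=g(y,w)+\kappa\sigma Jy+O(\zeta)$, which points into the interior of $Q$ for small $\zeta$. If $z\ne0$, then $\frac d{dt}|z|=5\mu|z|-14\mu\zeta\le-9\mu\zeta$. If $s=\bar s$, then $\dot s<0$, and $\Psi<0$ by the choice of $\bar s$.

Suppose finally that $\Psi=0$. Then $\sigma'=0$ and $h=-|z|-\delta\phi$. We compute the one-sided derivative of $\Psi$ from (10).

**Case 1:** $z\ne0$. Then $\dot\Psi\le8\mu\zeta^2-9\mu\zeta+O(\delta)<0$ for small $\delta$.

**Case 2:** $z=0$ and $y\in Z$. Then $\dot z=0$, and $\dot\Psi\le2\kappa\max_Zy^\top Jy+O(\delta)<0$ for small $\delta$.

**Case 3:** $z=0$ and $y\notin Z$. Then $\dot z=0$ and $\dot y=g$. By (13), $\dot\Psi=\delta(\nabla\phi^\top g-2\mu\phi)<0$.

Thus $x+t\dot x$ lies in the interior of $K$ for small $t>0$. It follows that $\min_l\nu^\top f_l(x)<0$ for every normal $\nu$ at $x$. The set of all such pairs $(x,\nu)$ is compact, which gives $\epsilon$. ∎

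### 5.5 The Undecidability Theorem

**Theorem 19.** There are a rational switched affine system $\Pi$, a rational polytope $X_u$, and a computable sequence of rational points $p_a$ with the following properties.

1. For every $\lambda>0$, the initial set $\{p_a\}$ has a polyhedral CBF if and only if $a\in S$.
2. A single min-max function of affine pieces is negative at every $p_a$, positive on $X_u$, and strictly decreasing along every trajectory. So each $p_a$ is safe under all switching signals.

Consequently the existence problem is undecidable. It is complete for the recursively enumerable sets.

*Proof.* Fix a rational $\kappa\le\gamma$ small enough for Lemmas 17 and 18. Choose an integer $R$ with $|x|_\infty\le R$ on $\mathcal K$. Define the linear function

$$\ell(x)=\frac{C_1+1}{\vartheta}\,\mathbf 1^\top\xi-s .$$

On the cube $|x|_\infty\le R+2$, let the integer $\ell_0$ exceed $|\ell|$, and let the integer $\Lambda$ exceed all speeds of (9). The system $\Pi$ consists of (9) and a clock $\dot\tau=-\Lambda$. Put $p_a=(x^a,0)$ and

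$$X_u=\{(x,\tau):\ \ell(x)\ge\ell_0,\ \ |x|_\infty\le R+2\ell_0(1+C_1),\ \ 0\le\tau\le1\}.$$

All points of $X_u$ have $|x|_\infty>R+2$. Part 2 therefore holds with the function

$$\tau+\min\{1,\ |x|_\infty-R-1\}.$$

Let $a\in S$. Apply Lemma 8, with $r\le1/2$, to the set given by Lemma 18. This yields a polyhedral function of $x$ that is negative at $x^a$, satisfies (C3), and is positive where $|x|_\infty>R+1$. Viewed as a function of $(x,\tau)$, it is a CBF.

Let $a\notin S$, and suppose that a polyhedral CBF exists. By Lemma 6, its region $K$ contains the point $(x^a-(0,0,h_0),0)$ for some $h_0>0$, and a whole trajectory from that point. We extract a limiting direction from this trajectory.

In type (a), Lemma 17 shows that $s\to-\infty$ exponentially, and we divide the state by $|s|$. In type (b), we divide by $|\xi|$ at large times with $\mathbf 1^\top\xi\ge\vartheta|\xi|$. The clock grows only linearly. So in both cases a subsequence converges to a vector $(\hat x,0)$ with

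$$\ell(\hat x)\ge1,\qquad|\hat x|\le1+C_1 .$$

By (1), $K$ contains $(x^a+2\ell_0\hat x,0)$. This point lies in $X_u$, a contradiction. Part 1 follows.

For each fixed $k$, the existence of a CBF with $k$ pieces is a first-order sentence over the reals, and is decidable [20]. Trying $k=1,2,\dots$ shows that the existence problem is recursively enumerable. Part 1 reduces $S$ to it. ∎

**Corollary 20.** For the system of Theorem 19, no computable function of $a\in\mathbb N$ bounds, for all $a\in S$, the least number of pieces of a polyhedral CBF for $\{p_a\}$.

*Proof.* With such a bound, finitely many first-order sentences would decide whether $a\in S$. ∎

**Remark 21.** Replace $X_u$ by the half-space $\{\ell\ge\ell_0\}$. For $a\in S$, the CBF constructed above still works. For $a\notin S$, the proof shows that every trajectory from $(x^a-(0,0,h_0),0)$ enters the half-space, so $p_a$ is interior to no safe control invariant set. With this unsafe set, existence is therefore undecidable for any class of continuous certificates that contains the polyhedral CBFs, obeys (C1) and (C2), and has control invariant zero sublevel sets. This covers the unions of max- and min-barriers used in [1].

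## 6 Conclusion

We have shown that the existence of a polyhedral CBF for a switched affine system is undecidable, and that its bounded robust version is NEXP-complete. No automatic choice of the number of pieces can make a search such as that of [1] complete. Even with a margin, exponential worst-case time is unavoidable. Theorem 13 also lends support to covering the initial set by several barriers, since in its hard instances every orthant of the initial set has a certificate of its own.

Several cases remain open. The dimension and number of modes in Theorem 19 are fixed but large, and we have not estimated them. Our lower bounds do not address a fixed small number of pieces, systems with two modes, or certificates that are a pure minimum of affine functions.
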